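# How Sparse Can the Random Matrices Be in Ultrahigh-dimensional Quadratic Discriminant Analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb, Mukhopadhyay and Dutta (2025) average quadratic discriminants over random $d\times p$ projections. They prove perfect classification for Gaussian matrices, and they also run the method with matrices that have about $\sqrt p$ nonzero entries per row. This paper determines how far their guarantee extends to matrices with $s$ nonzero entries per row on average. We treat two Gaussian classes under their assumptions: spiked covariances with largest eigenvalue $O(p^\alpha)$, Kullback–Leibler divergence of order at least $p$, a growing dimension $d=O(\log p)$, and an infinite ensemble. With known parameters, the threshold for $s$ is of exact order $p^\alpha/d$ for unequal priors and $p^{2\alpha-1}$ for equal priors. With comparable training samples of sizes $n_0,n_1\gg d$ and $n=n_0+n_1$, it is, up to logarithmic factors,
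$$p^{\alpha}\left\{\frac{|n_0-n_1|}{n}+\frac1{n^2}+\frac1{\sqrt{n\,p^{1-\alpha}}}+\frac1{p^{1-\alpha}}\right\}.$$
Above the threshold, independent sparse signs classify perfectly. Below it, every data-independent law with that sparsity and expected rank at least $d/3$ is asymptotically no better than a constant classifier on some admissible pair of classes, although the Bayes error is exponentially small. With estimated parameters, the first two terms of this lower bound also require the law to be isotropic. In particular, the guarantee carries over to the $\sqrt p$-sparse matrices if and only if $\alpha\le 1/2$.

## 1 Introduction

Quadratic discriminant analysis (QDA) requires an invertible covariance estimate for each class. None is available from the sample covariances when there are thousands of features and a few dozen observations, as with gene expression data. A simple remedy is to project the data at random to a small dimension $d$, compute the QDA discriminant there, and average over many projections. This is the random projection ensemble classifier, RPE-QDA, of Deb, Mukhopadhyay and Dutta (2025), henceforth DMD.

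DMD show that the error of RPE-QDA tends to zero for well separated classes with spiked covariances, provided the matrices are Gaussian. Their experiments also use the very sparse matrices of Li, Hastie and Church (2006), which perform comparably and take far fewer arithmetic operations to apply. It is natural to ask whether the theory covers these matrices, or even sparser ones.

There is reason to expect that it does. One sparse matrix can miss an informative feature, but an infinite ensemble visits every feature. Indeed, one nonzero entry per row is enough when the marginal variances are bounded (Remark 1). We show that the answer is different in general.

### 1.1 Our Contributions

Under the assumptions of DMD, recalled in Section 3.1, we prove a lower bound on the number of nonzero entries and show that independent sparse signs attain it. The lower bound covers data-independent laws of expected rank at least $d/3$, with arbitrary weights and arbitrary dependence among the entries.

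Theorem 1 gives the exact order of the threshold for known parameters. Theorem 2 gives it up to logarithmic factors for estimated parameters, and Theorem 3 removes these factors when the limiting class proportions differ. The sample lower bounds assume an isotropic law, except for the part due to random fluctuation. That part holds without isotropy, and it survives any data-driven choice of the cut-off.

For the $\sqrt p$-sparse matrices and $n_0=n_1=p^{\eta+o(1)}$, the critical spike exponent turns out to be
$$\min\left\{\tfrac12+2\eta,\ \tfrac{2+\eta}{3},\ \tfrac34\right\}.$$

*Related work.* Discriminant averaging was studied for linear discriminants with Gaussian matrices by Durrant and Kabán (2015) and Niyazi et al. (2020). Cannings and Samworth (2017) aggregate votes over selected projections. Palias and Kabán (2023) bound the Bayes error of QDA after one projection. The bias of plug-in QDA, which enters our threshold, is a known phenomenon; see Yang and Cheng (2018).

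It is well known that sparse matrices handle vectors concentrated on few coordinates badly (Li et al., 2006; Ailon and Chazelle, 2009). Sparsity lower bounds for distance preservation are due to Nelson and Nguyen (2013), Høgsgaard et al. (2023) and Garivier and Pilliat (2024), among others. They concern a single matrix and do not apply to an infinite ensemble.

On the technical side, the closest work is that of Dereziński et al. (2021) on the inversion bias of sparse sketches, and of Dereziński and Rebrova (2022) on expected projection matrices. The latter treats Gaussian, sub-Gaussian and leverage-score sparsified sketches, and our Lemma 1 is an elementary bound of the same type. We know of no earlier sparsity threshold for an ensemble of projected discriminants.

### 1.2 Notations

1. Limits are taken as $p\to\infty$. We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a=o(b)$.
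2. The positive semidefinite order is $\preceq$, the Frobenius norm is $\|\cdot\|_F$, and the $L^2$ norm of a random variable is $\|\cdot\|_2$. The coordinate vectors are $e_1,\dots,e_p$.
3. $\mathbb E_R$ averages over the random matrix, and $\mathbb E$ averages over the data.
4. The exponent $\alpha\in(0,1)$ is fixed, and $\lambda=p^\alpha$, $m=p^{1-\alpha}$.

## 2 RPE-QDA with Sparse Random Matrices

The classes are $P_k=N_p(\mu_k,\Sigma_k)$, $k=0,1$. Their priors $\pi_0,\pi_1\in(0,1)$ are fixed, and $\pi_{\min}$ is the smaller one. The test point is $Z$.

Let $R$ be a random $d\times p$ matrix independent of the data. A sparse matrix can be rank deficient, so QDA is carried out in its row space. Let $r$ be the rank of $R$, and let the rows of the $r\times p$ matrix $O$ be an orthonormal basis of that space. Put
$$H_R=O^\top O,\qquad \Psi_k^R=O^\top(O\Sigma_kO^\top)^{-1}O.$$
The projected log-likelihood ratio is
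$$\ell_R=\frac12\log\frac{\det(O\Sigma_1O^\top)}{\det(O\Sigma_0O^\top)}+\frac12(Z-\mu_1)^\top\Psi_1^R(Z-\mu_1)-\frac12(Z-\mu_0)^\top\Psi_0^R(Z-\mu_0),$$
with $\ell_R=0$ if $r=0$. For $r=d$ this agrees with the definition in DMD.

Given independent training samples of sizes $n_0,n_1$, put $n=n_0+n_1$. Substituting the sample means $\hat\mu_k$ and the unbiased sample covariances $\hat\Sigma_k$ gives $\hat\ell_R$. The population and sample discriminants are
$$D=\log(\pi_0/\pi_1)+\mathbb E_R\,\ell_R,\qquad \hat D=\log(n_0/n_1)+\mathbb E_R\,\hat\ell_R.$$
Class 0 is chosen when the discriminant is positive. The two misclassification probabilities are $\Delta$ and $\Delta_n$.

These discriminants are the almost sure limits of averages over $B$ independent matrices as $B\to\infty$. Our proofs keep the discriminant away from the cut-off. The results therefore also hold for the iterated limits of DMD, in which $B\to\infty$ first.

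**Classes of random matrices.** Let $1\le s\le p$ and $\bar d=\mathbb E_R\,r$.

- A law is *$s$-sparse* if the expected number of nonzero entries is at most $ds$, and $\bar d\ge d/3$.
- A law is *isotropic* if $\mathbb E_RH_R=(\bar d/p)I$. This holds whenever the law is invariant under permutations and sign changes of the columns.
- $\mathrm{STP}(s)$ has independent entries, equal to $+1$ and to $-1$ with probability $s/(2p)$ each, and zero otherwise.

The law $\mathrm{STP}(s)$ is isotropic, and it is $s$-sparse by Lemma 1. DMD use $\mathrm{STP}(\sqrt p)$.

## 3 Theoretical Results

### 3.1 Setup and Assumptions

Throughout, $d\to\infty$ and $d=O(\log p)$. The remaining assumptions of DMD are as follows.

- **(A1)** $\|\mu_k\|^2=O(p)$.
- **(A2)** $\lambda_{\max}(\Sigma_k)=O(p^\alpha)$. For some $\xi<1$, all but $O(p^\xi)$ eigenvalues of $\Sigma_k$ equal the smallest one, a constant $\gamma_k>0$. The others sum to $o(p/\log p)$.
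- **(A3)** $\min\{\mathrm{KL}(P_0\|P_1),\mathrm{KL}(P_1\|P_0)\}\gtrsim p$.
- **(A4)** $n_0/n_1\to\beta\in(0,\infty)$ and $d=o(n)$.

Let $\mathcal M_\alpha$ be the set of sequences of pairs $(P_0,P_1)$ that satisfy (A1)–(A3). With Gaussian matrices, DMD prove that $\Delta\to0$ on $\mathcal M_\alpha$, and that $\Delta_n\to0$ under (A4). The following example underlies our lower bounds.

**Example 1 (a hidden pair).** For $i\ne j$, put $w_\pm=e_i\pm e_j$. Take
$$\mu_0=0,\qquad \mu_1=\sqrt p\,w_-,\qquad \Sigma_0=\Sigma_1=I+\lambda w_+w_+^\top.$$
Two features share a large noise term that cancels in their difference. Both divergences equal $p$, so the pair belongs to $\mathcal M_\alpha$. A matrix that reads only one of the two features cannot cancel the noise, and it retains a divergence of at most $p/(2\lambda)$. A sparse matrix reads one of them with probability about $ds/p$, and it rarely reads both. The average projected divergence is therefore only $O(ds/\lambda)$.

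### 3.2 Thresholds for RPE-QDA and Sample RPE-QDA

**Theorem 1.** *Let $s_0=p^\alpha/d$ if $\pi_0\ne\pi_1$, and $s_0=p^{2\alpha-1}$ if $\pi_0=\pi_1$.*

*(a) If $s\gg s_0$, then $\mathrm{STP}(s)$ gives $\Delta\to0$ on every member of $\mathcal M_\alpha$.*

*(b) If $s=O(s_0)$, then for every sequence of $s$-sparse laws and every $\varepsilon>0$, some member of $\mathcal M_\alpha$ has $\liminf\Delta\ge\pi_{\min}-\varepsilon$. If $s\ll s_0$, this holds with $\varepsilon=0$.*

A constant classifier achieves the error $\pi_{\min}$. All the hard pairs in this paper have $\gamma_0=\gamma_1=1$, $\xi=1-\alpha$, and Bayes error at most $e^{-cp}$ for some $c>0$.

For the sample classifier, define
$$b_n=\frac{|n_0-n_1|}{n}+\frac1{n^2},\qquad v_n=\frac1{\sqrt{nm}}+\frac1m,\qquad s_n=p^\alpha(b_n+v_n).$$

**Theorem 2.** *Assume (A4).*

*(a) If $s\gg d^2s_n$, or if $s\gtrsim p^\alpha$, then $\mathrm{STP}(s)$ gives $\Delta_n\to0$ on every member of $\mathcal M_\alpha$.*

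*(b) If $s\le s_n/\log^7p$, then for every sequence of isotropic $s$-sparse laws, some member of $\mathcal M_\alpha$ has $\liminf\Delta_n\ge\pi_{\min}$.*

*(c) If $s\ll p^\alpha v_n/\log p$, the conclusion of (b) holds without isotropy. It also holds, on the same member, when $\hat D$ is compared with any cut-off that depends on the training sample.*

The four terms of $s_n$ come from four effects, each of which can overwhelm the weakened signal of Example 1. In order, they are the offset caused by unequal sample sizes, the bias of plug-in QDA towards the class with larger variance, the error of the sample means along other spikes, and the fluctuation of $Z$ along one such spike.

**Theorem 3.** *Assume (A4) with $\beta\ne1$. Then Theorem 1 holds for $\Delta_n$ with $s_0=p^\alpha(1/d+d/n)$, where the laws in part (b) are required to be isotropic.*

Setting $s=\sqrt p$ and comparing exponents gives the following.

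**Corollary 1.** *Consider $\mathrm{STP}(\sqrt p)$. Say that it succeeds if its error tends to zero on all of $\mathcal M_\alpha$. Assume (A4) in (b) and (c).*

*(a) With known parameters, it succeeds if and only if $\alpha\le1/2$ for unequal priors, and if and only if $\alpha<3/4$ for equal priors.*

*(b) With estimated parameters, it succeeds if $\alpha\le1/2$. If $\alpha>1/2$, it fails whenever $\beta\neq1$ or $n=p^{o(1)}$.*

*(c) Suppose that $n_0=n_1=p^{\eta+o(1)}$ with $\eta\ge0$, and put $\alpha^*=\min\{1/2+2\eta,\ (2+\eta)/3,\ 3/4\}$. It succeeds for $\alpha<\alpha^*$ and fails for $\alpha>\alpha^*$.*

**Remark 1.** If the diagonal entries of $\Sigma_0$ and $\Sigma_1$ are bounded, the proof of Lemma 1 gives an average projected divergence $\gtrsim d$ for every $s\ge1$. On such members of $\mathcal M_\alpha$, the same proofs show that $\mathrm{STP}(1)$ already classifies perfectly. This covers the equicorrelated blocks in Example 1 of DMD.

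**A comparison with existing literature.** DMD describe the cost of Gaussian projection as a factor $d/p$ in the divergence. Lemmas 1 and 3 show that for $\mathrm{STP}(s)$ the worst-case factor over $\mathcal M_\alpha$ is of order $(d/p)\min\{1,s/p^\alpha\}$. Their Gaussian theorems are unaffected. However, in the ultrahigh-dimensional regime $n=p^{o(1)}$, no isotropic $s$-sparse law with $s\le p^{\alpha-c}$, $c>0$, can take the place of the Gaussian law in them.

## 4 Discussion

Up to logarithmic factors, the guarantee of DMD costs $p^\alpha$ nonzero entries per row. Nearly equal, polynomially large training samples lower this cost, but even with known parameters it stays at $p^{2\alpha-1}$. Averaging over more matrices cannot help, since the ensemble is already infinite.

The lower bounds concern the averaged QDA rule with data-independent matrices. They are not information-theoretic, because one contrast separates each hard pair. They leave room for screening the features before projecting, as DMD suggest. We have not determined the logarithmic factors in Theorem 2 when $\beta=1$, or whether isotropy is needed for the term $b_n$.

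## 5 Appendix

### 5.1 Proof of the Theorems

Put $\delta=\mu_0-\mu_1$, $h(t)=t-1-\log t$ and $\omega=\sqrt{d/n}$. Let $t_1,\dots,t_r$ be the eigenvalues of $(O\Sigma_1O^\top)^{-1}O\Sigma_0O^\top$. The projected divergence and its average are
$$K_R=\frac12\sum_i h(t_i)+\frac12\delta^\top\Psi_1^R\delta,\qquad S=\mathbb E_RK_R.$$
For $Z\sim P_0$ we have $\mathbb E\ell_R=K_R$. All statements below are for large $p$. The four lemmas are proved in Section 5.2.

**Lemma 1.** *Under $\mathrm{STP}(s)$, every positive definite $\Sigma$ satisfies*
$$\mathbb E_R\,O^\top(O\Sigma O^\top)^{-1}O\succeq \frac dV I,\qquad V=\operatorname{tr}\Sigma+(d+1)\lambda_{\max}(\Sigma)+\frac ps\max_j\Sigma_{jj}.$$
*Moreover, $\bar d\ge d/3$, and $S\gtrsim d\min\{1,s/\lambda\}$ on every member of $\mathcal M_\alpha$.*

**Lemma 2.** *Let the law be isotropic with $\bar d\ge d/3$. Let the eigenvalues of $\Sigma_0,\Sigma_1$ lie in $[c,C\lambda]$ for constants $c,C>0$, and let $Z\sim P_0$.*

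*(a) $\mathbb E|D-\log(\pi_0/\pi_1)-S|\lesssim\sqrt{dS/m}$.*

*(b) Under (A4),*
$$\mathbb E|\hat D-\tau-A-S|\lesssim\sqrt{dS/m}+\omega S+d^2/\sqrt{mn}.$$
*Here $\tau$ does not depend on $(P_0,P_1)$ and has the sign of $n_0-n_1$. Further,*
$$|\tau|\asymp\frac{|n_0-n_1|}{n}\Big(1+\frac{d^2}n\Big),\qquad A=\mathbb E_R\Big[\frac{r+1}{2(n_1-r-2)}\Big\{\sum_i(t_i-1)+\delta^\top\Psi_1^R\delta\Big\}\Big],$$
*and $|A|\lesssim (d/n)(S+\sqrt{dS})$.*

**Proof of the positive statements.** By the symmetry of the labels, it suffices to treat $Z\sim P_0$. Put $\vartheta=\min\{1,s/\lambda\}$, so that $S\gtrsim d\vartheta$ by Lemma 1.

By Lemma 2(a), $D/S\to1$ in probability if $\vartheta\gg|\log(\pi_0/\pi_1)|/d+1/m$. The right side tends to zero and is of order $s_0/\lambda$. This proves Theorem 1(a).

By Lemma 2(b), $\hat D/S\to1$ in probability if $S\gg|\tau|+d^3/n^2+d/m+d^2/\sqrt{mn}$. This holds when
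$$\vartheta\gg\frac{|n_0-n_1|}{n}\Big(\frac1d+\frac dn\Big)+\frac{d^2}{n^2}+\frac1m+\frac d{\sqrt{mn}}.$$
The right side tends to zero. It is $O(d^2s_n/\lambda)$, and it is also $O(1/d+d/n)$. This proves Theorem 2(a) and the positive part of Theorem 3. ∎

For the lower bounds, we first choose a pair on which the classifier is uninformative or wrong. We then insert Example 1 without changing its decisions.

Let $q=\lfloor m/\log^2p\rfloor$. Call $(P_0,P_1)$ a *background* if, for some orthogonal projection $\Pi$ of rank $q$,
$$I\preceq\Sigma_0\preceq\Sigma_1\preceq I+\lambda\Pi,\qquad\mu_0=0,\qquad\mu_1^\top\Sigma_0^{-1}\mu_1\le1.$$
For fixed $\zeta\in(0,1]$ and $i\ne j$, the *planted pair* has parameters
$$\mu_0'=0,\qquad\mu_1'=\mu_1+\zeta\sqrt p\,w_-,\qquad\Sigma_k'=\Sigma_k+\lambda w_+w_+^\top.$$
We couple the two models as follows. To each observation, including $Z$, add an independent $N(0,\lambda)$ multiple of $w_+$. To each observation from class 1, also add $\zeta\sqrt p\,w_-$. Primes denote quantities in the planted model.

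**Lemma 3.** *For every $s$-sparse law and every background, one can choose $i,j$ so that the planted pairs belong to $\mathcal M_\alpha$, have Bayes error at most $e^{-cp}$, and satisfy*
$$\mathbb E|D'-D|\lesssim\Big(\zeta^2+\frac{\log^2p}{m}\Big)\frac{ds}{\lambda}$$
*for $Z$ from class 0. The implied constant does not depend on $\zeta$. Under (A4), the same bound holds for $\mathbb E|\hat D'-\hat D|$. If $\Sigma_0=\Sigma_1$, both bounds also hold for class 1.*

**Lemma 4.** *Suppose that $\bar d\ge d/3$.*

*(a) There is a projection $\Pi$ of rank $q$ for which $\Sigma=I+\lambda\Pi$ and $\bar Q=\Sigma^{1/2}\,\mathbb E_R[O^\top(O\Sigma O^\top)^{-1}O]\,\Sigma^{1/2}$ satisfy $\operatorname{tr}(\Pi\bar Q)\ge qd/(6m)$. Hence some unit vector $u$ has $u^\top\bar Qu\ge d/(6m)$.*

*(b) There is a projection $\Pi$ of rank $q$ with $\mathbb E_R\operatorname{tr}\{(O\Pi O^\top)^2\}\le2dq^2/p^2$.*

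For $\kappa\in(0,1]$, Lemma 4(a) supplies the background
$$\Sigma_0=\Sigma_1=I+\lambda\Pi=\Sigma,\qquad\mu_0=0,\qquad\mu_1=\kappa\Sigma^{1/2}u.\tag{1}$$
Its classes are within total variation distance $\kappa$. Any rule applied to its test point therefore has error at least $\pi_{\min}(1-\kappa)$.

**Proof of Theorem 1(b).** Put $\theta=(\zeta^2+m^{-1}\log^2p)\,s/s_0$. We show that $\Delta\ge\pi_{\min}-O(\theta^{1/3})$ on a planted pair whenever $\theta\le1$. The theorem follows by taking $\zeta$ small, or $\zeta=1$ if $s\ll s_0$.

For unequal priors, take the background $P_0=P_1=N_p(0,I)$. Then $D=\log(\pi_0/\pi_1)$, and $\mathbb E|D'-D|\lesssim\theta$ by Lemma 3. Under either class, the planted classifier selects the more probable class with probability $1-O(\theta)$.

For equal priors, use (1) with $\kappa=\theta^{1/3}$. Under either class, $D$ is normal with standard deviation
$$\sigma=\kappa\|\bar Qu\|\ge\kappa d/(6m).$$
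Hence $\mathbb P(|D|\le\kappa\sigma)\le\kappa$. Lemma 3 gives $\mathbb E|D'-D|\lesssim\theta d/m$, so
$$\mathbb P(|D'-D|>\kappa\sigma)\lesssim\theta/\kappa^2=\kappa.$$
Thus $D'$ and $D$ have the same sign with probability $1-O(\kappa)$, and $\Delta\ge1/2-O(\kappa)$. ∎

**Proof of the negative part of Theorem 3.** Take the background $P_0=P_1=N_p(0,I)$, for which $S=A=0$. By Lemma 2(b), $\mathbb E|\hat D-\tau|\to0$ and $|\tau|\asymp1+d^2/n$. Define $\theta$ as above, with the $s_0$ of Theorem 3. Lemma 3 gives $\mathbb E|\hat D'-\hat D|\lesssim\theta|\tau|$. Under either class, $\hat D'$ therefore has the sign of $\tau$ with probability $1-O(\theta)-o(1)$. Choose $\zeta$ as before. ∎

**Proof of Theorem 2(c).** We use the inequality of Carbery and Wright (2001): a nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies
$$\mathbb P(|f|\le\varepsilon\|f\|_2)\le C\sqrt\varepsilon\quad\text{for all }\varepsilon>0,\tag{2}$$
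where $C$ is an absolute constant.

Take (1) with $\kappa=1/\log p$, and plant with $\zeta=1$. In the background model, put
$$\hat Q_k=\Sigma^{1/2}\,\mathbb E_R[O^\top(O\hat\Sigma_kO^\top)^{-1}O]\,\Sigma^{1/2},\qquad a_k=\Sigma^{-1/2}(\hat\mu_k-\mu_k).$$
The vectors $a_k\sim N_p(0,I/n_k)$ are independent of each other and of $(\hat Q_0,\hat Q_1)$. For $Z=\Sigma^{1/2}x$ from class 0, $\hat D$ is a quadratic polynomial in the standard Gaussian vector $x$. Its linear coefficient is
$$L=\hat Q_0a_0-\hat Q_1(a_1+\kappa u).$$

The Wishart identity (5) below gives $\mathbb E|y^\top(\hat Q_1-\bar Q)y|\lesssim\omega\,y^\top\bar Qy$ for every $y$. So $u^\top\hat Q_1u$ and $\operatorname{tr}(\Pi\hat Q_1)$ are $1+o_P(1)$ times their counterparts for $\bar Q$. With probability tending to one,
$$\mathbb E\big(\|L\|^2\mid\hat Q_0,\hat Q_1\big)\ge\kappa^2(u^\top\hat Q_1u)^2+\frac{\{\operatorname{tr}(\Pi\hat Q_1)\}^2}{qn_1}\gtrsim\Big(\frac{dv_n}{\log p}\Big)^2.$$

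Let $\varepsilon_p\to0$. Applying (2) to $\|L\|^2$, a polynomial in $(a_0,a_1)$, shows that $\|L\|\ge\varepsilon_pdv_n/\log p$ with probability tending to one.

Now condition on the training data of both models, which fixes the cut-off $t$. The conditional $L^2$ norm of $\hat D-t$ is at least $\|L\|$. A second application of (2) gives
$$\mathbb P\big(|\hat D-t|\le\varepsilon_p^2\,dv_n/\log p\big)\to0.$$
The same holds for class 1, because the total variation distance between the classes tends to zero.

By Lemma 3, $\mathbb E|\hat D'-\hat D|\lesssim ds/\lambda\ll dv_n/\log p$. Letting $\varepsilon_p\to0$ slowly enough, we find that $\hat D'-t$ and $\hat D-t$ have the same sign with probability tending to one under either class. The rule based on $\hat D-t$ has error at least $\pi_{\min}(1-\kappa)$, and the result follows. ∎

**Proof of Theorem 2(b).** The hard pair can be chosen separately for each $p$. If $b_n<v_n\log^5p$, then $s\le2\lambda v_n/\log^2p$, and part (c) applies. So assume that $b_n\ge v_n\log^5p$. After relabelling, assume also that $n_0\le n_1$, so that $\tau\le0$.

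With $\Pi$ from Lemma 4(b), take the background
$$\mu_0=\mu_1=0,\qquad\Sigma_0=I,\qquad\Sigma_1=I+(\lambda/n)\Pi,$$
and plant with $\zeta=1$. Let $z_1,\dots,z_r$ be the eigenvalues of $(\lambda/n)O\Pi O^\top$, so that $t_i=1/(1+z_i)$. Put $\bar z=q/(mn)\asymp1/(n\log^2p)$. Isotropy and Lemma 4(b) give
$$\mathbb E_R\sum_iz_i=\bar d\bar z,\qquad\mathbb E_R\sum_iz_i^2\le2d\bar z^2.$$
We have $t_i-1\le\min\{0,-z_i+z_i^2\}$ and $h(t_i)\le z_i^2/2$. Therefore
$$A\le-\frac{\bar d\bar z-2d\bar z^2}{n_1}\le-\frac{c\,d\bar z}{n},\qquad S\le\frac{d\bar z^2}2\ll|A|.$$
It follows that $\tau+A\le-c'b_n/\log^2p$ for some $c'>0$.

For $Z$ from class 0, Lemmas 2(b) and 3 give
$$\mathbb E|\hat D'-\tau-A|\lesssim S+d^2v_n+ds/\lambda.$$
The last two terms are $O(b_n/\log^3p)$, so the right side is $o(|\tau+A|)$. Hence $\hat D'<0$ with probability tending to one, and class 0 is almost always misclassified. ∎

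### 5.2 Proof of the Lemmas

We use the variational formula
$$x^\top O^\top(O\Sigma O^\top)^{-1}Ox=\max_{y\in\operatorname{row}(R)}\{2y^\top x-y^\top\Sigma y\}.\tag{3}$$
It implies that $\Psi_k^R\preceq\Sigma_k^{-1}$ and $\Psi_k^R\preceq H_R/\lambda_{\min}(\Sigma_k)$.

**Proof of Lemma 1.** Rescale $R$ so that its entries have variance 1 and fourth moment $p/s$. Then $\mathbb E_RR^\top R=dI$, and expanding the fourth moments gives
$$\mathbb E_R[R^\top R\,\Sigma\,R^\top R]=d\{(\operatorname{tr}\Sigma)I+(d+1)\Sigma+(p/s-3)\operatorname{diag}\Sigma\}\preceq dV I.$$
Substitute $y=R^\top Rx/V$ in (3) and average. This proves the first claim. For $\Sigma=I$ we have $V\le3p$, and taking traces gives $\bar d\ge d/3$.

Write $\Sigma_k=\gamma_kI+\Gamma_k$. By (A2), $\Gamma_k\succeq0$ and $\operatorname{tr}\Gamma_k=o(p)$. For any $r\times r$ matrix $G\succeq0$,
$$\frac I\gamma-\frac G{\gamma^2}\preceq(\gamma I+G)^{-1}\preceq\frac I\gamma,\qquad 0\le\log\det(\gamma I+G)-r\log\gamma\le\frac{\operatorname{tr}G}\gamma.$$

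If $\gamma_0\ne\gamma_1$, these inequalities yield
$$\sum_ih(t_i)\ge r\,h(\gamma_0/\gamma_1)-C\operatorname{tr}\{H_R(\Gamma_0+\Gamma_1)\}.$$
By isotropy the last term has mean $o(d)$, so $S\gtrsim d$.

If $\gamma_0=\gamma_1$, they yield $2\,\mathrm{KL}(P_0\|P_1)\le\|\delta\|^2/\gamma_1+o(p)$. Then (A3) forces $\|\delta\|^2\gtrsim p$. For $\Sigma=\Sigma_1$ we have $V\lesssim p(1+\lambda/s)$, and hence $2S\ge d\|\delta\|^2/V\gtrsim d\min\{1,s/\lambda\}$. ∎

**Proof of Lemma 2.** *Step 1: known parameters.* Put
$$Q_R=\Sigma_0^{1/2}\Psi_0^R\Sigma_0^{1/2},\qquad T_R=\Sigma_0^{1/2}\Psi_1^R\Sigma_0^{1/2},\qquad\Psi_1=\mathbb E_R\Psi_1^R.$$
The matrix $Q_R$ is the orthogonal projection onto the range of $T_R$, and the nonzero eigenvalues of $T_R$ are the $t_i$. By isotropy and (3), there is $\rho\asymp d/m$ with
$$\mathbb E_R\,\Sigma_k^{1/2}\Psi_l^R\Sigma_k^{1/2}\preceq\rho I\qquad(k,l=0,1).$$

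Write $Z=\mu_0+\Sigma_0^{1/2}x$ and $G=\mathbb E_R(T_R-Q_R)$. Then $\mathbb E_R\ell_R$ has mean $S$ and equals $\frac12x^\top Gx+\delta^\top\Psi_1\Sigma_0^{1/2}x$ plus a constant. Its variance is
$$\tfrac12\|G\|_F^2+\delta^\top\Psi_1\Sigma_0\Psi_1\delta.$$
The second term is at most $\rho\,\delta^\top\Psi_1\delta\le2\rho S$.

For the first term, factor $T_R-Q_R=(T_R^{1/2}-Q_R)(T_R^{1/2}+Q_R)$. Since $(\sqrt t-1)^2\le h(t)$, we have $\|T_R^{1/2}-Q_R\|_F^2\le2K_R$. Also $\mathbb E_R(T_R^{1/2}+Q_R)^2\preceq4\rho I$. By the Cauchy–Schwarz inequality,
$$\|G\|_F^2=\mathbb E_R\operatorname{tr}\{(T_R-Q_R)G\}\le\sqrt{2S}\,\sqrt{4\rho}\,\|G\|_F.$$
The variance is therefore at most $6\rho S$, which proves (a).

Writing $|t-1|\le(\sqrt t-1)^2+2|\sqrt t-1|$ also gives
$$\sum_i|t_i-1|+\delta^\top\Psi_1^R\delta\lesssim K_R+\sqrt{dK_R}.\tag{4}$$
Jensen's inequality now yields the stated bound on $|A|$.

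*Step 2: estimation error for one matrix.* Fix $R$ with $r\ge1$. Put $C_k=(O\Sigma_kO^\top)^{-1/2}O$, and
$$y_k=C_k(Z-\mu_k),\qquad \bar y_k=C_k(\hat\mu_k-\mu_k),\qquad W_k=C_k\hat\Sigma_kC_k^\top.$$
For each $k$, these three are independent. Further, $\bar y_k\sim N_r(0,I/n_k)$, and $(n_k-1)W_k$ is standard Wishart. We have $g_R:=\hat\ell_R-\ell_R=(U_1-U_0)/2$, where
$$U_k=\log\det W_k+(y_k-\bar y_k)^\top W_k^{-1}(y_k-\bar y_k)-\|y_k\|^2.$$
For fixed $y$, the classical Wishart identities (Muirhead, 1982, Section 3.2) state that
$$y^\top W_k^{-1}y\overset{d}{=}\|y\|^2\frac{n_k-1}{\chi^2_{n_k-r}},\qquad\det W_k\overset{d}{=}\prod_{j=1}^r\frac{\chi^2_{n_k-j}}{n_k-1},\tag{5}$$
with independent factors in the product.

As $d=o(n)$, both $(n_k-1)/\chi^2_{n_k-r}-1$ and $\log\{\chi^2_{n_k-j}/(n_k-1)\}$ have $L^2$ norm $O(d/n+n^{-1/2})=O(\omega)$. Moreover,
$$\mathbb E\|y_0\|^2=r,\qquad\mathbb E\|y_1\|^2=\sum_it_i+\delta^\top\Psi_1^R\delta\lesssim d+K_R,$$
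by (4). Every Gaussian vector satisfies $\mathbb E\|y\|^4\le3(\mathbb E\|y\|^2)^2$. The $L^2$ norm of $\|y_k-\bar y_k\|^2-\|y_k\|^2$ is $O(\sqrt{(d+K_R)/n}+d/n)$. Combining these bounds gives the first inequality in
$$\|g_R\|_2\lesssim\omega(d+K_R),\qquad\mathbb E|\ell_R|\le K_R+2.\tag{6}$$
The second follows from $\mathbb Ee^{-\ell_R}=1$. Both hold for every $R$ and every Gaussian pair.

*Step 3: the mean.* By (5),
$$\mathbb EU_k=F(n_k,r)-r+\frac{r+1}{n_k-r-2}\big(\mathbb E\|y_k\|^2-r\big),$$
where, with $\psi$ the digamma function,
$$F(N,r)=\sum_{j=1}^r\Big\{\psi\Big(\frac{N-j}2\Big)-\log\frac{N-1}2\Big\}+\frac{r(N^2-1)}{N(N-r-2)}.$$
Hence $\mathbb E\hat D=\tau+A+S$, with
$$\tau=\log(n_0/n_1)+\tfrac12\mathbb E_R\{F(n_1,r)-F(n_0,r)\}.$$

Since $1/x\le\psi'(x)\le1/x+1/x^2$, the $N$-derivative of the sum in $F$ lies between $0$ and $r(r+3)/\{2(N-r)^2\}$. The derivative of the last term is $-rc_N/(N-r-2)^2$, for some $c_N\in[r+2-2/N,\ r+2]$. Thus $-\partial F/\partial N\asymp r^2/n^2$ for $N$ between $n_0$ and $n_1$. As $d^2/9\le\mathbb E_Rr^2\le d^2$, the claims about $\tau$ follow.

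*Step 4: averaging the errors.* We use a Gaussian form of the variance-drop lemma of Artstein et al. (2004); see also Barthe et al. (2011). Let $X$ be a standard Gaussian vector, and let $J_R$ be orthogonal projections with $\mathbb E_RJ_R\preceq\rho I$. If each $f_R$ is a centred function of $J_RX$, then
$$\|\mathbb E_Rf_R\|_2^2\le\rho\,\mathbb E_R\|f_R\|_2^2.\tag{7}$$
To see this, put $f=\mathbb E_Rf_R$. On Hermite polynomials of degree $l\ge1$, conditioning on $J_RX$ acts as $J_R^{\otimes l}\preceq J_R\otimes I\otimes\dots\otimes I$. Hence $\mathbb E_R\|\mathbb E(f\mid J_RX)\|_2^2\le\rho\|f\|_2^2$. Now apply the Cauchy–Schwarz inequality to $\|f\|_2^2=\mathbb E_R\langle\mathbb E(f\mid J_RX),f_R\rangle$.

Let $X$ consist of the standardized test point and training points. Let $J_R$ be block diagonal, with block $\Sigma_k^{1/2}\Psi_k^R\Sigma_k^{1/2}$ for each observation from class $k$. Then $g_R$ is a function of $J_RX$. By (6) and (7),
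$$\big\|\mathbb E_R[(g_R-\mathbb Eg_R)\mathbf 1\{K_R\le d\}]\big\|_2\lesssim\sqrt\rho\,\omega d\asymp d^2/\sqrt{mn}.$$
For the remaining matrices, (6) gives
$$\mathbb E\big|\mathbb E_R[(g_R-\mathbb Eg_R)\mathbf 1\{K_R>d\}]\big|\lesssim\omega S.$$
Together with Step 1, this proves (b). ∎

**Proof of Lemma 3.** If columns $i$ and $j$ of $R$ both vanish, the projected data and parameters are the same in the two models. Such matrices contribute nothing to $D'-D$ or $\hat D'-\hat D$.

For any other matrix, (6) bounds the expected absolute contribution by $O(d+K_R+K_R')$. In both models $\Sigma_0\preceq\Sigma_1\preceq(1+\lambda)\Sigma_0$, so $\sum_l h(t_l)\le d\log(1+\lambda)$. The background mean difference contributes $O(1)$ to each divergence. Therefore
$$d+K_R+K_R'\lesssim d\log p+\zeta^2p\;w_-^\top\Psi_1'^Rw_-.$$
When $\Sigma_0=\Sigma_1$, the projected divergences are symmetric, so the same bound applies to class 1.

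If exactly one of the two columns is nonzero, then $Ow_-=\pm Ow_+$. Since $\Sigma_1'\succeq\lambda w_+w_+^\top$, formula (3) gives $w_-^\top\Psi_1'^Rw_-\le1/\lambda$. If both columns are nonzero, we use instead
$$w_-^\top\Psi_1'^Rw_-\le w_-^\top H_Rw_-\le2\{(H_R)_{ii}+(H_R)_{jj}\}.$$

Choose $(i,j)$ uniformly among ordered pairs of distinct indices. Suppose that $R$ has $N$ nonzero columns. At least one of $i,j$ is among them with probability at most $2N/p$. Since $\operatorname{tr}H_R\le d$, the last bound, restricted to the event that both are among them, has mean at most $4dN/p^2$. As $\mathbb E_RN\le ds$, the total contribution has mean
$$\lesssim\frac{ds}p\big(d\log p+\zeta^2m+\zeta^2d\big)\lesssim\Big(\zeta^2+\frac{\log^2p}m\Big)\frac{ds}\lambda.$$
The mean of $w_-^\top\Pi w_-$ is at most $4q/p$. By Markov's inequality, some pair $(i,j)$ makes both quantities at most three times their means. Fix that pair.

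The matrix $\Sigma_k'-I$ is positive semidefinite. It has rank at most $q+1$, norm at most $3\lambda$, and trace $O(p/\log^2p)$. Also $\|\mu_1'\|^2=O(p)$. So (A1) and (A2) hold.

Finally, $w_-^\top\Sigma_k'w_-\le2+12q/m=2+o(1)$, while $w_-^\top\mu_1'=(2\zeta+o(1))\sqrt p$. The statistic $Z_i-Z_j$ alone thus has divergence at least $(\zeta^2-o(1))p$ in both directions, which gives (A3). Thresholding it midway between its two means gives an error of at most $e^{-cp}$. ∎

**Proof of Lemma 4.** Draw $\Pi$ uniformly among projections of rank $q$, and put $M=O\Pi O^\top$. Fix $R$. Each diagonal entry of $M$ is $\mathrm{Beta}(q/2,(p-q)/2)$, with mean $q/p$ and second moment $q(q+2)/\{p(p+2)\}$. By $\Pi^2=\Pi$ and symmetry, each off-diagonal entry has second moment $q(p-q)/\{(p-1)p(p+2)\}\le q/p^2$. Hence
$$\mathbb E_\Pi\operatorname{tr}M=\frac{rq}p,\qquad\mathbb E_\Pi\operatorname{tr}M^2\le\frac{rq(q+r+1)}{p^2}\le\frac{2rq^2}{p^2}.$$
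Averaging over $R$ proves (b). For (a),
$$\operatorname{tr}(\Pi\bar Q)=(1+\lambda)\,\mathbb E_R\operatorname{tr}\{M(I+\lambda M)^{-1}\}\ge\lambda\,\mathbb E_R(\operatorname{tr}M-\lambda\operatorname{tr}M^2).$$
The mean of the right side over $\Pi$ is at least $(\bar dq/m)(1-2q/m)\ge qd/(6m)$, so some $\Pi$ attains this bound. ∎
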